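# A Short Proof of Asymptotic Normality for the Matching Estimator of a Homothetically Separable Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $r(x,w)=h[g(x),w]$, with $g$ linearly homogeneous and $h$ strictly monotonic in $g$. Lewbel and Linton (2003) estimate $g$ by matching values of a kernel-type estimator of $r$ along two rays. This paper gives a short proof of their central limit theorem for that estimator. The proof uses their assumptions, together with support, density and error conditions that their argument leaves implicit. One mean value identity and two second moment bounds in a Hilbert space replace their uniform expansion of the estimated inverse function and their stochastic equicontinuity argument. The moment bound on the errors is taken conditionally on the regressors, and an example shows that the theorem can fail under the unconditional bound alone.

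JEL Codes: C14, C21, D24.

Keywords: Homothetic Function; Marginal Integration; Matching; Nonparametric; Sobolev Space.

## 1 Introduction

Consider a function $r(x,w)$ of a $d_x$-vector $x$ and a $d_w$-vector $w$, such as a regression or a conditional quantile, for which a kernel-type estimator $\widehat r$ is available. Suppose that
$$r(x,w)=h[g(x),w], \tag{1}$$
where $g$ is linearly homogeneous and $h$ is strictly monotonic in its first argument. Then $r$ takes equal values at two points with the same $w$ exactly when $g$ does. Lewbel and Linton (2003), henceforth LL, use this fact to estimate $g(x)$. They match points on the ray through $x$ with points on a reference ray, and average the ratios of the scale factors. Their central result, Theorem 2, says that this estimator is asymptotically normal at the rate of a smoother in $d_x-1$ dimensions.

This paper gives a simpler proof of that theorem, with no loss in rate, smoothness or dimension. The hypotheses are those of LL together with Assumption R below, which spells out conditions on supports, densities and errors that their argument needs. One of these, a conditional moment bound, corrects the printed statement. LL also have a Theorem 3, on a second-stage estimator of $h$, which is not treated here.

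The original proof studies the inverse of $\widehat r$ along a ray as a random function. It shows that this inverse is uniformly consistent, expands it uniformly, and obtains a uniform rate for its derivative. It then passes from sums to integrals by the stochastic equicontinuity results of Andrews (1994). None of these steps is needed. Let $D$ be the difference between the values of $\widehat r$ at two points that ought to match, and let $\delta_n$ be the target rate. The argument has three parts.

1. By the mean value theorem, each matching error is a fixed multiple of $D$, up to $O(D^2)+o_p(\delta_n)$.
2. On a Sobolev space, evaluation at a point is an inner product. Replacing a sample average by an integral therefore requires only the variance of a mean of independent vectors.
3. The integral of $D$ against a smooth function is $O_p(\delta_n)$ times the Sobolev norm of that function. Taking the function to be $D$ itself shows that the integral of $D^2$ is $o_p(\delta_n)$.

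The third part also dispenses with the uniform rate $o_p(\delta_n^{1/2})$ for $\widehat r-r$, which LL use but do not list among their assumptions. What remains is a sum of independent terms.

Threshold crossing models with a homogeneous index were studied by Matzkin (1992). A revised version of LL, written for the model $H[vG(z),w]$, appeared as Lewbel and Linton (2007), and Jacho-Chávez, Lewbel and Linton (2010) treat a related transformed additive model. All comparisons and equation references here are to the 2003 paper. The final variance calculation is the usual one for partial means, as in Newey (1994), Linton and Nielsen (1995) and LL. The Hilbert space treatment of empirical measures on Sobolev balls is classical; see Giné (1975) and Marcus (1985). Combining a fast rate in a weak norm with a bound in a smooth norm is also a known device, used for example by Castillo and Nickl (2013). The contribution here is to reduce the matching problem to these devices.

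Sections 2 and 3 recall the identification argument and the estimator. Section 4 states the assumptions and the limit theorem. Section 5 gives an extension and the counterexample, and the appendix contains the remaining proofs.

## 2 Identification

ASSUMPTION A. The vector $Z=(X,W)$ has support $\Psi_Z=\Psi_X\times\Psi_W$, on which (1) holds. The function $g$ is linearly homogeneous, $h$ is invertible in its first argument, and $g(x_0)=1$ at a given $x_0\in\Psi_X$.

Fix $x\in\Psi_X$ with $g(x)\neq0$ and put $x_1=x/g(x)$. Since $g(x_0)=g(x_1)=1$,
$$r(vx_0,w)=h(v,w)=r(vx_1,w) \tag{2}$$
wherever these expressions are defined. The identification argument of LL takes the following form.

THEOREM 1. *Let Assumption A hold, let $w\in\Psi_W$, and let $v\ne0$ be such that $vx_0,vx_1\in\Psi_X$. There is exactly one $s$ with $sx\in\Psi_X$ and $r(sx,w)=r(vx_0,w)$, and $g(x)=v/s$.*

PROOF. The equation reads $h(sg(x),w)=h(v,w)$, which holds if and only if $sg(x)=v$. ■

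## 3 Estimation Details

Let $\xi_i=(V_i,\widetilde W_i)$, $i=1,\dots,n$, be the points over which the matches are averaged. For each $i$, search a fixed compact interval $J_x\subset(0,\infty)$, with $sx\in\Psi_X$ for all $s\in J_x$, for a value $\widehat s_i$ such that
$$\widehat r(\widehat s_ix,\widetilde W_i)=\widehat r(V_ix_0,\widetilde W_i)+\varepsilon_i,\qquad \bar\varepsilon_n:=\max_i|\varepsilon_i|=o_p(\delta_n). \tag{3}$$
The rate $\delta_n$ is defined in Section 4, and the tolerance is the one in LL's equation (64). The estimator is
$$\widehat g(x)=\frac1n\sum_{i=1}^n\frac{V_i}{\widehat s_i}. \tag{4}$$

Write $J=g(x)J_x$. If the support of $V$ is interior to $J$, then under the assumptions below the intermediate value theorem gives exact solutions of (3) with probability tending to one.

LL's alternative estimator integrates $w$ out of $\widehat r$ before matching. It is the case $d_w=0$ of (4), and is covered whenever the integrated estimator satisfies the assumptions.

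## 4 Distribution Theory

Write $x$ in polar coordinates, with radius $\rho(x)=\|x\|$ and angle $\theta(x)$. Let $z_*=(\rho,\theta,w)$, and let $Z_{*i}=(\rho_i,\theta_i,W_i)$ denote $Z_i$ in these coordinates. Put
$$q=d_x-1\ge1,\qquad m=d_w+1,\qquad d=q+m,\qquad \delta_n=n^{-p/(2p+q)},$$
and let $h_\gamma$ be the derivative of $h$ in its first argument. The following are LL's conditions B1–B5.

ASSUMPTION B.

B1. The vectors $(Z_i,\xi_i)$ are i.i.d. The density $f_{Z_*}$ of $Z_{*i}$ has compact support $\Psi_\rho\times\Psi_\theta\times\Psi_W$, and $\xi_i$ has density $f$.

B2. The functions $h$ and $g$ and the polar coordinate map have $p$ continuous derivatives, and $c_0:=\inf|h_\gamma|>0$ on $g(\Psi_X)\times\Psi_W$.

B3. At the point $z$ with polar coordinates $z_*$,
$$\widehat r(z)-r(z)=\frac1{nb^d}\sum_{i=1}^n a_n\Big(z_*;\frac{z_*-Z_{*i}}b\Big)K\Big(\frac{z_*-Z_{*i}}b\Big)u_i+b^p\beta(z_*)+R_n(z_*), \tag{5}$$
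where:

(a) The $u_i$ are i.i.d., $E(u_i|Z_i)=0$, $E|u_i|^{2+\nu}<\infty$ for some $\nu>0$, and $\sigma^2(z_*)=\operatorname{var}(u_i|Z_{*i}=z_*)$ is continuous.

(b) The function $a_n$ is Lipschitz and is determined by $Z_1,\dots,Z_n$. The nonrandom functions $a$ and $\beta$ are bounded and continuous, and $\alpha_n:=\sup_{z_*,\,t\in\operatorname{supp}K}|a_n(z_*;t)-a(z_*)|=o_p(1)$.

(c) $K$ is the $d$-fold product of a symmetric, compactly supported, continuously differentiable kernel $k$ with $\int k=1$.

(d) $R_n$ is continuous and $\sup|R_n|=o_p(\delta_n)$.

B4. For an integer $p^*$ with $m/2<p^*<p$, the estimator $\widehat r$ has $p^*$ continuous derivatives, and:

(a) $\sup_{\Psi_Z}|\partial(\widehat r-r)/\partial x|=o_p(\delta_n^{1/2})$;

(b) $\sup_{\Psi_Z}|\partial^\alpha(\widehat r-r)|=o_p(1)$ for all $|\alpha|\le p^*$.

B5. $b=cn^{-1/(2p+q)}$ for a constant $c>0$.

By B5, both $b^p$ and $(nb^q)^{-1/2}$ are constant multiples of $\delta_n$, and $n^{-1/2}=o(\delta_n)$. The next assumption collects what LL leave implicit.

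ASSUMPTION R.

R1. $g(x)>0$, and $\theta(x)$ and $\theta(x_0)$ are distinct interior points of $\Psi_\theta$.

R2. $\xi_i$ takes values in a compact set $S\subset J\times\Psi_W$, with $vx_0\in\Psi_X$ for all $(v,w)\in S$. The set $S$ is the closure of an open set with the cone property.

R3. The density $f$ is bounded, and $f_{Z_*}$ is continuous on its support.

R4. The pairs $(Z_i,u_i)$ are i.i.d., and $E(|u_i|^{2+\nu}|Z_i)$ is bounded.

The cone property means that every point of the set is the vertex of a congruent copy of one fixed finite cone lying in the set. Finite unions of bounded convex open sets have it.

LL rely on R1 when they rescale $x$ by $g(x)$ and change variables in their (41). Condition R2 says that the matched points lie in the support, and it gives a regular domain for the Sobolev class in their (70). They use R3 and the first half of R4 in their (39)–(41). The second half of R4 justifies their appeal to the Lindeberg theorem, and Section 5.2 shows that it cannot simply be omitted. As in LL, $\xi_i$ may depend on $(Z_i,u_i)$ in any way.

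Define
$$\beta_g(x)=-g(x)\int\Big[\beta\big(v\rho(x_0),\theta(x_0),w\big)-\beta\Big(\frac{v\rho(x)}{g(x)},\theta(x),w\Big)\Big]\frac{f(v,w)}{v\,h_\gamma(v,w)}\,dv\,dw, \tag{6}$$
$$I(x)=\int(\sigma^2a^2f_{Z_*})(\rho,\theta(x),w)\left[\frac{f(\rho g(x)/\rho(x),w)}{\rho\,h_\gamma(\rho g(x)/\rho(x),w)}\right]^2d\rho\,dw, \tag{7}$$
where the integrands are zero wherever $f$ vanishes.

THEOREM 2. *Let Assumptions A, B and R hold, and let $\widehat g(x)$ be given by (3) and (4). Then*
$$\sqrt{nb^{d_x-1}}\,\big(\widehat g(x)-g(x)-b^p\beta_g(x)\big)\Longrightarrow N(0,\Omega(x)),$$
*where*
$$\Omega(x)=\|k\|_2^{2(d_x-1)}g^2(x)\,[I(x_0)+I(x)].$$

LL's equation (20) prints $v\rho(x)$ where (6) has $v\rho(x)/g(x)$. This is a misprint, since the last lines of their proof evaluate $\beta$ at $vx/g(x)$, as here.

## 5 Extensions and Conclusions

### 5.1 Dropping the Rate Condition on Derivatives

Condition B4(a) controls a single cross product in the proof. If one more derivative is estimated consistently, that product can be handled in the same way as $D^2$.

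COROLLARY 1. *Let the assumptions of Theorem 2 hold, except for B4(a). Suppose instead that $\widehat r$ has $p^*+1$ continuous derivatives and that B4(b) holds for all $|\alpha|\le p^*+1$. Then the conclusion of Theorem 2 holds.*

### 5.2 The Moment Condition

The following example satisfies every assumption of Theorem 2 except the conditional bound in R4, and the conclusion fails. So B3(a) as printed in LL is not sufficient.

Take $d_x=2$, $d_w=0$, $p=8$, $p^*=1$ and $b=n^{-1/17}$, so that $\delta_n=b^8$. Let $r(x)=g(x)=\|x\|$. Let $(\rho_i,\theta_i)$ be uniform on $[1/2,2]\times[0,1]$, let $V_i$ be independently uniform on $[3/4,3/2]$, and take $J=[1/2,2]$. Choose $x_0$ and $x$ satisfying R1, with $\|x_0\|=1$.

Let $\tau_i$ be the distance from $\theta_i$ to $\{\theta(x_0),\theta(x)\}$. Given $Z_i$, let $u_i=\pm\tau_i^{-9}$ with probability $\tau_i^{18}/2$ each, and $u_i=0$ otherwise. Then $\sigma^2\equiv1$, and $E|u_i|^{2+\nu}=E\tau_i^{-9\nu}<\infty$ for $\nu<1/9$.

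Define $\widehat r$ by (5), with $a_n=1$, $\beta=R_n=0$ and a smooth kernel. The terms of the kernel sum are orthogonal, so its expected squared Sobolev norm of order three on $\mathbb R^2$ is $O(n^{-1}b^{-8})=O(b^9)$. By Sobolev's inequality, the sum and its gradient are uniformly $O_p(b^{9/2})=o_p(\delta_n^{1/2})$. Thus B4 holds.

For any fixed $C$, the expected number of observations with $u_i\neq0$ and $\tau_i\le Cb$ is $O(nb^{19})=o(1)$. With probability tending to one, therefore, $\widehat r=r$ on both rays, and exact matching gives $\widehat g(x)=g(x)$. Yet $\beta_g(x)=0$ and $\Omega(x)>0$.

## A Appendix

Throughout, $C$ denotes a constant that does not depend on $n$ or $i$. For a possibly random function $\varphi$ on $S$, write
$$P_n\varphi=\frac1n\sum_{i=1}^n\varphi(\xi_i),\qquad P\varphi=\int_S\varphi(y)f(y)\,dy.$$
On $S$ define
$$D(v,w)=\widehat r(vx_0,w)-\widehat r(vx_1,w),\qquad \omega(v,w)=-\frac{g(x)}{v\,h_\gamma(v,w)}.$$
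By (2), $D$ is unchanged if $\widehat r$ is replaced by $\widehat r-r$.

For $j=0,1$, let $(\bar\rho_j,\bar\theta_j)$ be the polar coordinates of $x_j$, and let $z_j(v,w)=(v\bar\rho_j,\bar\theta_j,w)$. Then (5) gives
$$D=\sum_{j=0}^1(-1)^j\Big[\sum_{i=1}^nu_i\,a_{ji}\,\kappa_{ji}+b^p\beta(z_j)+R_n(z_j)\Big],\qquad \kappa_{ji}=\frac1{nb^d}K\Big(\frac{z_j-Z_{*i}}b\Big). \tag{8}$$
Here $a_{ji}=a_n(z_j;(z_j-Z_{*i})/b)$ where $\kappa_{ji}\ne0$, and $a_{ji}=a(z_j)$ elsewhere. Thus $|a_{ji}-a(z_j)|\le\alpha_n$.

Let $K_l$ be the $l$-fold product of $k$, and let $\chi_{ji}=K_q((\bar\theta_j-\theta_i)/b)$ be the angular factor of the kernel. Since $\theta_i$ has a bounded density,
$$E|\chi_{ji}|^s\le Cb^q\quad\text{for each fixed }s>0. \tag{9}$$

Let $\mathcal H$ be the completion of $C^{p^*}(S)$ in the Hilbert norm $\|\varphi\|^2=\sum_{|\alpha|\le p^*}\int_S(\partial^\alpha\varphi)^2$. By B4(b) and the chain rule, $D$ and its derivatives up to order $p^*$ are uniformly $o_p(1)$. Also $\omega\in C^{p^*}(S)$, because $p^*\le p-1$. The product rule then gives
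$$\|D\|+\|D^2\|+\|\omega D\|=o_p(1). \tag{10}$$

### A.1 Proof of Theorem 2

The two lemmas used below are second moment calculations, given in Section A.3.

LINEARIZATION. Put $T_i=g(x)\widehat s_i\in J$ and $H_i(t)=\widehat r(tx_1,\widetilde W_i)$. By (2) and B4(a),
$$\eta_n:=\max_i\sup_{t\in J}|H_i'(t)-h_\gamma(t,\widetilde W_i)|=o_p(\delta_n^{1/2}).$$
Work on the event that $\eta_n\le c_0/2$ and $\bar\varepsilon_n\le1$, whose probability tends to one. On it, $|H_i'|\ge c_0/2$.

Equation (3) says that $H_i(T_i)-H_i(V_i)=D(\xi_i)+\varepsilon_i$. Hence, for some $\bar T_i$ between $V_i$ and $T_i$,
$$(T_i-V_i)H_i'(\bar T_i)=D(\xi_i)+\varepsilon_i .$$
This gives both $|T_i-V_i|\le C(|D(\xi_i)|+\bar\varepsilon_n)$ and the exact identity
$$\frac{V_i}{\widehat s_i}-g(x)=g(x)\frac{V_i-T_i}{T_i}=\widehat\omega_i\,[D(\xi_i)+\varepsilon_i],\qquad \widehat\omega_i=-\frac{g(x)}{T_iH_i'(\bar T_i)}. \tag{11}$$
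The denominators of $\widehat\omega_i$ and $\omega(\xi_i)$ are bounded away from zero, and $h_\gamma$ is Lipschitz in its first argument because $p\ge2$. So
$$|\widehat\omega_i-\omega(\xi_i)|\le C(|T_i-V_i|+\eta_n)\le C(|D(\xi_i)|+\bar\varepsilon_n+\eta_n).$$
Insert this in (11), use $2|st|\le s^2+t^2$, and average over $i$:
$$|\widehat g(x)-g(x)-P_n(\omega D)|\le C\,(P_nD^2+\eta_n^2+\bar\varepsilon_n).$$
By Lemma 1 and (10), replacing $P_n$ by $P$ in both places costs $o_p(n^{-1/2})=o_p(\delta_n)$. Therefore
$$|\widehat g(x)-g(x)-P(\omega D)|\le C\,PD^2+o_p(\delta_n). \tag{12}$$

REMAINDER TERM. Let $e_y\in\mathcal H$ represent evaluation at $y$, as in Lemma 1, and put
$$G_n=\int_SD(y)\,e_y\,f(y)\,dy\in\mathcal H,$$
so that $P(\varphi D)=\langle\varphi,G_n\rangle$ for every $\varphi\in\mathcal H$. Substitute (8) into $G_n$. Since $\|e_y\|\le C$, the terms in $\beta$ and $R_n$ have norm $O_p(\delta_n)$. So do the terms in $u_i$, by Lemma 2 with $F_i(y)=a_{ji}(y)e_y$. Hence
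$$\|G_n\|=O_p(\delta_n). \tag{13}$$
Taking $\varphi=D$ and using (10),
$$PD^2=\langle D,G_n\rangle\le\|D\|\,\|G_n\|=o_p(\delta_n). \tag{14}$$

LEADING TERM. Substitute (8) into $P(\omega D)$. The terms in $\beta$ give exactly $b^p\beta_g(x)$, and those in $R_n$ give $o_p(\delta_n)$. By Lemma 2 with $F_i=\omega\,[a_{ji}-a(z_j)]$, replacing $a_{ji}$ by $a(z_j)$ costs $\alpha_nO_p(\delta_n)=o_p(\delta_n)$.

The change of variable $\rho=v\bar\rho_j$ shows that
$$P[\omega\,a(z_j)\kappa_{ji}]=\frac{\chi_{ji}}{nb^q}A_{jb}(\rho_i,W_i),\qquad A_{jb}(y)=\int A_j(y+bt)K_m(t)\,dt,$$
where
$$A_j(\rho,w)=-g(x)\,a(\rho,\bar\theta_j,w)\frac{f(\rho/\bar\rho_j,w)}{\rho\,h_\gamma(\rho/\bar\rho_j,w)}$$
for $(\rho/\bar\rho_j,w)\in S$, and $A_j=0$ otherwise. Since $A_j$ is bounded, the $A_{jb}$ are uniformly bounded. By Lebesgue's differentiation theorem, $A_{jb}\to A_j$ almost everywhere.

Together with (12) and (14), this yields
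$$\sqrt{nb^q}\,\big(\widehat g(x)-g(x)-b^p\beta_g(x)\big)=\sum_{i=1}^n\zeta_{ni}+o_p(1),$$
$$\zeta_{ni}=\frac{u_i}{\sqrt{nb^q}}\big[\chi_{0i}A_{0b}(\rho_i,W_i)-\chi_{1i}A_{1b}(\rho_i,W_i)\big].$$
For each $n$, the $\zeta_{ni}$ are i.i.d. with mean zero. For large $n$ we have $\chi_{0i}\chi_{1i}=0$, because $\bar\theta_0\neq\bar\theta_1$. By R1, R3 and dominated convergence,
$$\begin{aligned}nE\zeta_{n1}^2&=\sum_{j=0}^1\int K_q^2(t)\,A_{jb}^2(\rho,w)\,(\sigma^2f_{Z_*})(\rho,\bar\theta_j-bt,w)\,dt\,d\rho\,dw\\&\longrightarrow\|k\|_2^{2q}\sum_{j=0}^1\int A_j^2(\rho,w)\,(\sigma^2f_{Z_*})(\rho,\bar\theta_j,w)\,d\rho\,dw=\Omega(x).\end{aligned}$$
The last equality uses $\bar\rho_1=\rho(x)/g(x)$ and $\bar\theta_1=\theta(x)$. Finally, R4 and (9) give
$$nE|\zeta_{n1}|^{2+\nu}\le Cn(nb^q)^{-1-\nu/2}b^q=C(nb^q)^{-\nu/2}\to0.$$
Lyapunov's central limit theorem completes the proof. If $\Omega(x)=0$, Chebyshev's inequality suffices. ■

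### A.2 Proof of Corollary 1

Now $\eta_n=o_p(1)$, so (11) and the bound on $|T_i-V_i|$ still hold with probability tending to one. Put
$$\widetilde\omega(v,w)=-\frac{g(x)}{v\,\partial\widehat r(vx_1,w)/\partial v}.$$
Since $p^*+1\ge2$, we have $\max_i\sup_J|H_i''|=O_p(1)$. Hence $|\widehat\omega_i-\widetilde\omega(\xi_i)|\le O_p(1)|T_i-V_i|$ uniformly in $i$, and (11) gives
$$\widehat g(x)-g(x)=P_n(\widetilde\omega D)+O_p(1)P_nD^2+o_p(\delta_n).$$
Neither (13) nor (14) used B4(a), so Lemma 1 again gives $P_nD^2=o_p(\delta_n)$. By the strengthened B4(b), $\widetilde\omega-\omega$ and its derivatives up to order $p^*$ are uniformly $o_p(1)$. Lemma 1 and (13) then give
$$P_n(\widetilde\omega D)=P(\omega D)+\langle\widetilde\omega-\omega,G_n\rangle+o_p(n^{-1/2})=P(\omega D)+o_p(\delta_n).$$
The leading term is treated as before. ■

### A.3 Lemmas

Lemma 1 uses Sobolev's inequality (Adams and Fournier 2003, Theorem 4.12). If $U\subset\mathbb R^m$ is open with the cone property and $p^*>m/2$, then $\sup_U|\varphi|\le C\|\varphi\|$ for every $\varphi\in C^{p^*}(U)$ whose Sobolev norm $\|\varphi\|$ of order $p^*$ is finite.

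LEMMA 1. *Under B1 and R2, with $p^*>m/2$, there is a measurable map $y\mapsto e_y$ from $S$ to $\mathcal H$ such that $\|e_y\|\le C$ and $\varphi(y)=\langle\varphi,e_y\rangle$ for all $\varphi\in\mathcal H$. Moreover,*
$$\sup_{\|\varphi\|\le1}|P_n\varphi-P\varphi|=O_p(n^{-1/2}).$$

LEMMA 2. *Let Assumptions B1, B3, B5 and R hold. Let $F_1,\dots,F_n$ be measurable maps from $S$ to a separable Hilbert space, with $\sup_{i,y}\|F_i(y)\|\le M_n$. Suppose that the $F_i$ and $M_n$ are determined by $Z_1,\dots,Z_n$. Then, for $j=0,1$,*
$$\Big\|\sum_{i=1}^nu_i\,P(\kappa_{ji}F_i)\Big\|=M_n\,O_p(\delta_n).$$

PROOF OF LEMMA 1. By Sobolev's inequality, the elements of $\mathcal H$ are continuous on $S$, and evaluation at $y$ is a linear functional of norm at most $C$. Let $e_y$ be its Riesz representer. The map $y\mapsto e_y$ is weakly continuous, and hence measurable because $\mathcal H$ is separable. For all $\varphi$ simultaneously,
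$$P_n\varphi-P\varphi=\langle\varphi,\bar e_n\rangle,\qquad \bar e_n=\frac1n\sum_{i=1}^n(e_{\xi_i}-Ee_{\xi_i}).$$
The summands are independent, centered and bounded, so $E\|\bar e_n\|^2\le C/n$. ■

PROOF OF LEMMA 2. After dividing by $M_n$ where it is nonzero, we may take $M_n=1$. Since $f$ is bounded, integrating $\kappa_{ji}$ over the $m$ coordinates $(v,w)$ gives
$$\|P(\kappa_{ji}F_i)\|\le P|\kappa_{ji}|\le\frac{C|\chi_{ji}|}{nb^q}.$$
Given $Z_1,\dots,Z_n$, the vectors $P(\kappa_{ji}F_i)$ are fixed, and the $u_i$ are independent and centered with bounded variances. The cross terms therefore vanish, and by (9),
$$E\Big\|\sum_{i=1}^nu_iP(\kappa_{ji}F_i)\Big\|^2\le\frac{Cn\,E\chi_{j1}^2}{(nb^q)^2}\le\frac{C}{nb^q}\le C\delta_n^2 .\qquad■$$
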